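\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\begin{document}

\title{Stationary bid distributions and collapse of profits in auctions on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stationary equations of the D'Hulst--Rodgers auction model are solved on every finite connected network. Stationary bid densities exist if and only if a chain of linear programs succeeds, which can be tested in polynomial time. The chain sorts the sellers into levels. Near zero profit, the bid distributions are, to leading logarithmic order, powers of $x$ on the first level, of $\ln(1/x)$ on the second, of $\ln\ln(1/x)$ on the third, and so on. Any number of levels can occur. When stationary states exist, they form a family with one free parameter for each adjacency eigenvalue not exceeding $-1$. For initial densities bounded above and below, we also prove that bids condense at zero profit on every connected network with a leaf and at least three sellers, and near every hub with sufficiently many neighbours of minimal degree. In particular, the known stationary state of the star is never reached from such initial data.
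\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Price competition need not destroy profits when the competitors learn by trial and error. D'Hulst and Rodgers \cite{DR} gave a simple example. Each seller draws a bid from a personal distribution, and replaces it by a uniform random number whenever it brings no sale. If all sellers compete with one another and only the most expensive one loses, there are stationary states with power law distributions and positive profits. It is natural to ask which market structures allow this.

For sellers on a network, Ref.~\cite{DR} wrote down the evolution equations and left the general case unsolved. It found a sum rule that power law exponents would have to obey, and noted that the rule cannot always be met. It also solved the stationary equations for a star, read as a supermarket surrounded by small shops, and found logarithms in place of power laws. From this example the authors conjectured that well connected sellers with poorly connected neighbours take most of the deals.

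We know of no later solution of these network equations. A related model, in which bidders move their price by a fixed step after each round, is analysed in Refs.~\cite{PSK,CFFM}, but it has no network. Price competition on a graph has been studied for rational sellers \cite{BLN,HS}, where the object of interest is a Nash equilibrium. The stationary problem considered here asks whether all components of a system of differential equations can vanish at the same point. Questions of this kind are familiar for two components under the name of simultaneous quenching \cite{PQR}. The problem is also close to the symmetric selection equation of population genetics, for which convergence \cite{AH,LA} and polynomial rates \cite{LMO,TBS} are known. Those results concern what will be our first level. They do not decide whether the components that die out have a finite integral, and existence of a stationary state turns on exactly this.

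In Sec.~\ref{sec:game} we state the solution of the stationary problem for every finite connected network. Its algebraic part is developed in Sec.~\ref{sec:ladders}. In Sec.~\ref{sec:hierarchy} we find the behaviour of any stationary state near zero profit, by a renormalisation that removes one level of sellers at a time. In Sec.~\ref{sec:counting} we construct and count the stationary states, and Sec.~\ref{sec:examples} gives examples. In Sec.~\ref{sec:collapse} we turn to the dynamics and show that, for initial densities bounded above and below, leaves and certain hubs drive bids to zero profit. The last section collects the conclusions.

Throughout, we study the network equation as it is written in Ref.~\cite{DR}, for infinite sets of bids. In that equation a seller loses when every neighbour undercuts him. This is the exact rule when there is one customer on each link. The verbal description in Ref.~\cite{DR} puts the customers on the nodes, which gives the same rule on a star but not in general.

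\section{The game on a network}
\label{sec:game}

Let $G$ be a connected simple graph on $V=\{1,\dots,n\}$, with $n\ge2$. Let $A$ be its adjacency matrix and put $M=I+A$. Seller $i$ has bid density $P_i(x,t)$ on $(0,1)$, where $x$ is the profit asked, and $F_i(x,t)=\int_0^xP_i(y,t)\,dy$. The model is
\begin{equation}
\frac{\partial P_i}{\partial t}=-P_iH_i+\lambda_i(t),\qquad
H_i=\prod_{j\sim i}F_j,\qquad \lambda_i=\int_0^1P_iH_i\,dx .
\label{eq:model}
\end{equation}
Thus $\lambda_i$ is the probability that $i$ loses. A \emph{stationary state} is a family of probability densities with $P_iH_i=\lambda_i$ almost everywhere.

We write $\one_Z$ for the indicator vector of $Z\subset V$, and $v_Z$ for the restriction of a vector $v$ to $Z$. Logarithms, exponentials and inequalities act on vectors componentwise.

A \emph{ladder} of depth $m$ consists of sets $V=Z_1\supsetneq Z_2\supsetneq\dots\supsetneq Z_{m+1}=\emptyset$ and vectors $c^1,\dots,c^m\in\R^n$ such that
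\begin{equation}
Mc^1=\one_V,\qquad Mc^k=-\one_{Z_k}\quad(2\le k\le m),
\label{eq:ladder}
\end{equation}
with $c^k>0$ on $S_k=Z_k\setminus Z_{k+1}$ and $c^k=0$ on $Z_{k+1}$. No sign is imposed on $c^k$ outside $Z_k$. A seller $i\in S_k$ has \emph{level} $k(i)=k$ and \emph{exponent} $a_i=c^k_i$. The first equation in (\ref{eq:ladder}) is the sum rule of Ref.~\cite{DR}. Its nonnegative solutions are known in graph theory as efficient fractional dominating functions \cite{HHS}.

Finally, define the iterated logarithms
\[
L_1=\ln(1/x),\qquad L_{k+1}=\ln(1+L_k).
\]

\begin{theorem}
\label{thm:main}
Let $G$ be a finite connected network with $n\ge2$.

(a) A stationary state exists if and only if $G$ has a ladder. The levels depend only on $G$. One can find them, or show that no ladder exists, in polynomial time.

(b) For each stationary state there is a ladder such that, for all $i$,
\begin{equation}
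-\ln F_i(x)\sim a_iL_{k(i)}(x)\qquad(x\to0).
\label{eq:asym}
\end{equation}
The exponents of every ladder occur in this way.

(c) Let $E$ be the span of the eigenvectors of $A$ with eigenvalue at most $-1$. If $G$ has a ladder, then sending a stationary state to the orthogonal projection of $\ln\lambda$ on $E$ is a bijection from the set of stationary states onto $E$.
\end{theorem}

Thus $F_i=x^{a_i+o(1)}$ on level one, $F_i=(\ln\frac1x)^{-a_i+o(1)}$ on level two, $F_i=(\ln\ln\frac1x)^{-a_i+o(1)}$ on level three, and so on. The proof occupies the rest of this section and the next three.

We first check that every $\lambda_i$ is positive in a stationary state. Otherwise, among the sellers with $\lambda_j=0$, choose one whose support has the largest upper end $b_j$. The continuous function $H_j$ vanishes on that support, so $F_l(b_j)=0$ for some neighbour $l$. Then $P_l=0$ on $(0,b_j)$, so $\lambda_l=0$ and $b_l>b_j$, a contradiction.

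It follows that $P_i\ge\lambda_i>0$, and that $P_i=\lambda_i/H_i$ is smooth and nonincreasing on $(0,1]$. In particular
\begin{equation}
0<xP_i(x)/F_i(x)\le1 .
\label{eq:concave}
\end{equation}

Now use $\tau=1-x$ as the variable, and put $u_i=-\ln F_i$, $w=du/d\tau$ and $\ell=\ln w$. The stationary equations become
\begin{equation}
\ell=\ln\lambda+Mu,\qquad\text{that is,}\qquad \ell'=Me^{\ell},\quad \ell(0)=\ln\lambda .
\label{eq:ode}
\end{equation}
The condition $F_i(0)=0$ becomes $\int_0^1w_i\,d\tau=\infty$. These steps are reversible. So \emph{stationary states are exactly the solutions of (\ref{eq:ode}) on $[0,1)$ for which every $w_i=e^{\ell_i}$ has infinite integral}.

Ladders enter through the identity $\ln L_k'=L_1-L_2-\dots-L_k$, where the prime is $d/d\tau$. Together with (\ref{eq:ladder}) it gives
\begin{equation}
\ln L'_{k(i)}=\Big(M\sum_{k=1}^m c^kL_k\Big)_i\qquad(i\in V).
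\label{eq:clock}
\end{equation}

\section{Ladders}
\label{sec:ladders}

We use two classical facts.

\emph{Hoffman's bound} \cite{Hoffman}. If a finite system of linear equations and inequalities is solvable, the distance from any point to its solution set is at most a constant times the violation of the system at that point. The constant does not depend on the right hand sides.

\emph{Birch's theorem} \cite{Birch}. Suppose an affine space $b+N\subset\R^Z$ contains a positive vector. For each $\theta\in\R^Z$ there is then exactly one positive $z\in b+N$ with $\ln z-\theta\perp N$. It minimises $\sum_i z_i(\ln z_i-\theta_i-1)$ over the nonnegative vectors of $b+N$. By the implicit function theorem it depends smoothly on $\theta$.

\begin{lemma}
\label{lem:ladder}
Suppose that $G$ has a ladder.

(i) $Z_{k+1}$ consists of those $i\in Z_k$ such that $c_i=0$ for every solution $c$ of the $k$th equation in (\ref{eq:ladder}) with $c\ge0$ on $Z_k$.

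(ii) For each $\theta\in\R^n$, exactly one of the exponent vectors $a$ of ladders satisfies $\ln a-\theta\perp\ker M$.
\end{lemma}

\begin{proof}
(i) If $c$ is such a solution and $k<m$, then $c-c^k\in\ker M$. Hence
\[
0=(c-c^k)\cdot Mc^{k+1}=-\sum_{i\in Z_{k+1}}c_i ,
\]
and $c$ vanishes on $Z_{k+1}$. On the other hand, $c^k$ is itself such a solution and is positive on $S_k$.

(ii) By (i), all ladders have the same sets. Let $K_k=\{v\in\ker M: v=0\text{ on }Z_{k+1}\}$, so that $0=K_0\subset\dots\subset K_m=\ker M$. All ladders are obtained by adding an element of $K_k$ to $c^k$, independently for each $k$, subject to positivity on $S_k$.

Suppose that $a$ has been chosen on $V\setminus Z_k$ with $\ln a-\theta\perp K_{k-1}$, a condition involving no other coordinates. The linear form $v\mapsto\sum_{i\notin Z_k}v_i(\ln a_i-\theta_i)$ on $K_k$ vanishes on $K_{k-1}$. It can therefore be written as $-\theta'\cdot v_{S_k}$. The condition $\ln a-\theta\perp K_k$ now says that $\ln a_{S_k}-\theta_{S_k}-\theta'$ is orthogonal to the restriction of $K_k$ to $S_k$. Birch's theorem gives exactly one admissible $a_{S_k}$, and we conclude by induction.
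\end{proof}

Part (i) is an algorithm. Start from $Z_1=V$ and compute $Z_{k+1}$ from $Z_k$, using one linear program for each $i\in Z_k$. If there is no admissible $c$, or if $Z_{k+1}=Z_k$, there is no ladder. Otherwise an average of admissible solutions serves as $c^k$. The procedure ends after at most $n$ rounds. This proves the last two assertions of Theorem~\ref{thm:main}(a).

\section{The hierarchy of bids near zero profit}
\label{sec:hierarchy}

We now extract a ladder from a stationary state. With $L_1$ as time, the local exponents $xP_i/F_i$ obey a Lotka--Volterra equation. Those that tend to zero obey a similar equation in the time $L_2$, with linear constraints inherited from the others. We need a class of approximate solutions that is preserved by this step.

Call a continuous function $\epsilon$ on $[0,\infty)$ \emph{negligible} if $\int_\rho^\infty|\epsilon|^2$ decays exponentially in $\rho$. By the Cauchy--Schwarz inequality on unit intervals, $\epsilon$ is then integrable and $|\epsilon|^{1/2}$ is also negligible.

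Let $Z\subset V$ be nonempty and let $\sigma=\pm1$. A \emph{$(Z,\sigma)$-path} is a smooth map $\eta:[0,\infty)\to\R^n$ with two properties. First, for $i\in Z$ the function $\eta_i$ is positive and bounded, with $\int_0^\infty\eta_i=\infty$. Second, for some negligible $\epsilon$,
\begin{equation}
(\ln\eta_i)'=(M\eta)_i+\sigma+\epsilon_i\quad(i\in Z),\qquad (M\eta)_i=\epsilon_i\quad(i\notin Z).
\label{eq:path}
\end{equation}
No bound is assumed on $\eta_i$ for $i\notin Z$. Below, $C$ denotes constants that may change from line to line.

\begin{lemma}
\label{lem:step}
Let $\eta$ be a $(Z,\sigma)$-path. There are a vector $c$ and a smooth map $\xi:[0,\infty)\to\R^n$ such that
\[
Mc=-\sigma\one_Z,\qquad c_Z\ge0,\qquad c_Z\neq0,\qquad \xi_Z\to c_Z,
\]
and $\xi_Z-\eta_Z$ is negligible. If $Z'=\{i\in Z:c_i=0\}$ is nonempty, then $(1+\rho)(\xi(\rho)-c)$, as a function of $s=\ln(1+\rho)$, is a $(Z',+1)$-path.
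\end{lemma}

Step 2 of the proof adapts the error bound method of Refs.~\cite{LMO,TBS}. The entropy in Step 3 is that of Refs.~\cite{AH,LA}.

\begin{proof}
\emph{Step 1: making the constraints exact.} Put
\[
U=\{v\in\R^n:(Mv)_i=0\text{ for }i\notin Z\},\qquad N=\{v_Z:v\in U\}.
\]
Let $\eta^\circ$ be the orthogonal projection of $\eta$ on $U$. By (\ref{eq:path}), $\eta-\eta^\circ$ is negligible. For large $\rho$, the vector $\int_0^\rho\eta_Z^\circ\in N$ is therefore positive.

By Birch's theorem there is a smooth positive $\xi_Z(\rho)\in N$ with $\ln\xi_Z-\ln\eta_Z\perp N$. Among nonnegative $z\in N$ it minimises
\[
R(z)=\sum_{i\in Z}\Big(z_i\ln\frac{z_i}{\eta_i}-z_i+\eta_i\Big)\ \ge\ \sum_{i\in Z}(\sqrt{z_i}-\sqrt{\eta_i})^2 .
\]
The system $z\in N$, $0\le z\le\eta_Z$ has the solution $0$. By Hoffman's bound it has a solution with $|z-\eta_Z|\le C\operatorname{dist}(\eta_Z,N)$. For this solution $R(z)\le\sum_{i\in Z}(\eta_i-z_i)$, and so
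\[
\sum_{i\in Z}(\sqrt{\xi_i}-\sqrt{\eta_i})^2\le C\operatorname{dist}(\eta_Z,N).
\]
The right side is bounded and negligible. Hence $\xi_Z$ is bounded and $\xi_Z-\eta_Z$ is negligible.

Apply a linear right inverse of the restriction $U\to N$ to $\xi_Z-\eta^\circ_Z$, and add the result to $\eta^\circ$. This gives $\xi^\circ\in U$ with $\xi^\circ_Z=\xi_Z$ and with $\xi^\circ-\eta$ negligible.

The vector $(\ln\xi_Z-\ln\eta_Z)'$, extended by zeros, is orthogonal to $U$. Since $M$ is symmetric, $U^\perp$ is spanned by the columns of $M$ indexed by $V\setminus Z$. So this vector equals $M\nu$ for a smooth $\nu$ with $\nu_Z=0$, and then $\nu\in U$. Set $\xi=\xi^\circ+\nu$ and $g=M\xi+\sigma\one_Z$. With a new negligible $\epsilon$, we have
\begin{equation}
(\ln\xi_i)'=g_i+\epsilon_i\quad(i\in Z),\qquad g_i=0\quad(i\notin Z).
\label{eq:exact}
\end{equation}

\emph{Step 2: convergence with a rate.} Let
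\[
\Phi(v)=\tfrac12v\cdot Mv+\sigma\sum_{i\in Z}v_i,\qquad D=\sum_{i\in Z}\xi_ig_i^2 .
\]
For $v\in U$ the vector $Mv$ is supported on $Z$. Hence on $U$ the value $\Phi(v)$ depends only on $v_Z$, and $\Phi(\xi)$ is bounded. By (\ref{eq:exact}),
\begin{equation}
\tfrac12D-C|\epsilon|^2\le\Phi(\xi)'\le\tfrac32D+C|\epsilon|^2 .
\label{eq:diss}
\end{equation}
So $\Phi(\xi)$ has a limit $\Phi_\infty$, and $Y(\rho)=\int_\rho^\infty D$ is finite.

At a given $\rho$ let $J=\{i\in Z:\xi_i<|g_i|\}$, and consider the linear system
\begin{equation}
v_i=0\quad(i\in J),\qquad (Mv+\sigma\one_Z)_i=0\quad(i\in V\setminus J).
\label{eq:face}
\end{equation}
Each residual of this system at $\xi$ has size at most $D^{1/3}$. There are finitely many such systems, and an unsolvable one has residual bounded away from zero. So when $D$ is below a fixed constant, (\ref{eq:face}) has a solution $v$ with $|v-\xi|\le CD^{1/3}$.

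The gradient of $\Phi$ is orthogonal to the solution set of (\ref{eq:face}) at each of its points, so $\Phi$ takes a single value $\Phi_J$ there. We have
\[
\Phi_J-\Phi(\xi)=-\sum_{i\in J}g_i\xi_i+\sum_{i\in Z\setminus J}g_i(v_i-\xi_i)+\tfrac12(v-\xi)\cdot M(v-\xi)=O(D^{2/3}),
\]
because $\xi_i|g_i|\le(\xi_ig_i^2)^{2/3}$ on $J$. For large $\rho$, $\Phi(\xi)$ is at least as close to $\Phi_\infty$ as to any of the finitely many $\Phi_J$. Hence $|\Phi_\infty-\Phi(\xi)|\le CD^{2/3}$. This bound is trivial when $D$ is not small.

By (\ref{eq:diss}), $X=Y+\rho^{-2}$ therefore satisfies $X^{3/2}\le C(D+2\rho^{-3})=-CX'$ for large $\rho$. Integrating, and using (\ref{eq:diss}) again,
\begin{equation}
Y=O(\rho^{-2}),\qquad \Phi(\xi)-\Phi_\infty=O(\rho^{-2}).
\label{eq:rate}
\end{equation}
For $i\in Z$ we have $2(\sqrt{\xi_i})'=\sqrt{\xi_i}(g_i+\epsilon_i)$. By the Cauchy--Schwarz inequality, the variation of $\sqrt{\xi_i}$ on $[\rho,2\rho]$ is $O(\rho^{-1/2})$. Summing over dyadic intervals shows that $\xi_Z$ has a limit $z\in N$. With $Z'=\{i\in Z:z_i=0\}$, we also get
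\begin{equation}
\xi_i=O(1/\rho)\quad(i\in Z'),\qquad \int_\rho^\infty g_i^2=O(\rho^{-2})\quad(i\notin Z').
\label{eq:rates}
\end{equation}

\emph{Step 3: identifying the limit.} The average $\bar\xi=\rho^{-1}\int_0^\rho\xi$ lies in $U$, and $\bar\xi_Z\to z$. For $i\in Z$, Eq.~(\ref{eq:exact}) gives
\[
(M\bar\xi)_i+\sigma=\rho^{-1}\ln\xi_i(\rho)+o(1).
\]
The first term on the right tends to zero on $Z\setminus Z'$ and is eventually negative on $Z'$. A finite linear system that can be satisfied with arbitrarily small errors is solvable, since polyhedral cones are closed. So there is $c\in U$ with $c_Z=z$ such that $h=-(Mc+\sigma\one_Z)$ is nonnegative and supported on $Z'$.

We claim that $h=0$. Put $\phi=\xi-c$. Then $g=M\phi-h$ and $h\cdot\phi=h\cdot\xi$. Also $\Phi(c)=\Phi_\infty$, so that
\[
\Phi(\xi)-\Phi_\infty=-h\cdot\xi+\tfrac12\phi\cdot M\phi .
\]
The function $\mathcal E=\sum_{i\in Z}(\xi_i-z_i\ln\xi_i)$ has a finite limit, and
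\[
\mathcal E'=\phi\cdot g+\phi_Z\cdot\epsilon_Z=2(\Phi(\xi)-\Phi_\infty)+h\cdot\xi+\phi_Z\cdot\epsilon_Z .
\]
By (\ref{eq:rate}), $h\cdot\xi$ is integrable. But $\int\xi_i=\infty$ for every $i\in Z$. Hence $h=0$, that is, $Mc=-\sigma\one_Z$.

Moreover $(M\xi)_Z\cdot z=\xi\cdot Mc=-\sigma\sum_{i\in Z}\xi_i\ne0$, so $z\ne0$.

\emph{Step 4: changing the clock.} Let $\tilde\eta=(1+\rho)\phi$ and $s=\ln(1+\rho)$, so that $M\tilde\eta=(1+\rho)g$. For $i\in Z'$, the function $\tilde\eta_i=(1+\rho)\xi_i$ is positive, and it is bounded by (\ref{eq:rates}). It satisfies $\int\tilde\eta_i\,ds=\int\xi_i\,d\rho=\infty$ and
\[
\frac{d\ln\tilde\eta_i}{ds}=(M\tilde\eta)_i+1+(1+\rho)\epsilon_i ,
\]
where the last term is negligible in $s$. For $i\notin Z'$, a dyadic summation of (\ref{eq:rates}) gives
\[
\int_s^\infty(M\tilde\eta)_i^2\,ds=\int_\rho^\infty(1+\rho)g_i^2\,d\rho=O(1/\rho)=O(e^{-s}).
\]
So $\tilde\eta$ is a $(Z',+1)$-path.
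\end{proof}

Now take a stationary state, and regard $\eta_i=du_i/dL_1=xP_i/F_i$ as a function of $\rho=L_1$. By (\ref{eq:ode}), $\ln\eta=\ln\lambda+Mu-\rho\one_V$. Together with (\ref{eq:concave}), this shows that $\eta$ is a $(V,-1)$-path.

Apply Lemma~\ref{lem:step} repeatedly. The clock at stage $k$ is $L_k$. The set $Z$ shrinks strictly at each stage, and the successive vectors $c$ form a ladder. This proves necessity in Theorem~\ref{thm:main}(a).

For a seller who remains in $Z$, each stage changes the measure $\eta_i\,d\rho$ only by a finite signed measure. Therefore
\begin{equation}
w_i=(a_i+o(1))L'_{k(i)}+r_i\quad(\tau\to1),\qquad\int_0^1|r_i|\,d\tau<\infty .
\label{eq:w}
\end{equation}
Integration gives (\ref{eq:asym}).

We record one more consequence. Since $L_k'\ge L_m'$ for $k\le m$ and $\int_0^1L_m'\,d\tau=\infty$, there is a sequence $\tau\to1$ along which $\sum_i|r_i|/L_m'\to0$. Along it,
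\begin{equation}
\ell_i-\ln L'_{k(i)}\to\ln a_i\qquad(i\in V).
\label{eq:seq}
\end{equation}
By adding the remainders, one sequence can be chosen to serve any two given stationary states. From (\ref{eq:ode}), (\ref{eq:clock}) and (\ref{eq:seq}) we obtain
\begin{equation}
\ln a-\ln\lambda\perp\ker M .
\label{eq:conserved}
\end{equation}

\section{Counting the stationary states}
\label{sec:counting}

Assume now that $G$ has a ladder. Decompose $\R^n=E_+\oplus E_-\oplus\ker M$ according to the sign of the eigenvalues of $M$, and write $v_\pm$ for the components of $v$ in $E_\pm$. The space $E$ of Theorem~\ref{thm:main} is $E_-\oplus\ker M$.

On $E_+\oplus E_-$, where $M$ is invertible, define $Q(\delta)=\delta\cdot M^{-1}\delta$. If $\delta$ takes values in this space and $\delta'=Mf$, then
\begin{equation}
Q(\delta)'=2\,\delta\cdot f .
\label{eq:Q}
\end{equation}
The use of an indefinite form that increases along differences of solutions is a classical idea; see Ref.~\cite{Smith}.

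\emph{Uniqueness.} Let $\ell$ and $\hat\ell$ be stationary states whose initial values have the same projection on $E$. Put $\delta=\ell-\hat\ell$, so that $\delta(0)\in E_+$. By (\ref{eq:conserved}) and Lemma~\ref{lem:ladder}(ii), the two states have the same exponents. By (\ref{eq:seq}), $\delta\to0$ along a sequence. But
\[
Q(\delta)'=2(\ell-\hat\ell)\cdot(e^\ell-e^{\hat\ell})\ge0 ,
\]
so $Q(\delta(0))\le0$. As $Q$ is positive definite on $E_+$, we get $\delta(0)=0$, and the states coincide.

\emph{Existence.} Fix $\theta\in E$. By Lemma~\ref{lem:ladder}(ii), choose a ladder with $\ln a-\theta\perp\ker M$. Near $\tau=1$, the $i$th component of $\sum_kc^kL_k$ has derivative $a_iL'_{k(i)}(1+O(1/L_{k(i)}))$. We can thus choose a smooth $\tilde u$ on $[0,1)$ that equals $\sum_kc^kL_k$ near $1$ and has $\tilde u'>0$ everywhere. Put
\[
\tilde\ell=\ln a+M\tilde u,\qquad\gamma=\tilde\ell-\ln\tilde u' .
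\]
By (\ref{eq:clock}), $\gamma_i$ is bounded and is $O(1/L_{k(i)})$. Hence
\begin{equation}
\sum_i\int_0^1\gamma_i^2\,\tilde u_i'\,d\tau<\infty .
\label{eq:L2}
\end{equation}

We look for a solution $\ell=\tilde\ell+\delta$ with $\delta\in E_+\oplus E_-$. Writing $\zeta=\delta+\gamma$, Eq.~(\ref{eq:ode}) becomes
\[
\delta'=Mf,\qquad f_i=\tilde u_i'\,(e^{\zeta_i}-1).
\]
The projection of $\ell(0)$ on $E$ equals $\theta$ exactly when $\delta_-(0)=b$, where $b=(\theta-\tilde\ell(0))_-$.

For $T<1$, we first solve the equation on $[0,T]$ with $\delta_-(0)=b$ and $\delta_+(T)=0$. The solutions are the fixed points of the map
\[
(\Gamma\delta)(\tau)=b+\int_0^\tau(Mf)_--\int_\tau^T(Mf)_+ ,
\]
which is continuous and compact on $C([0,T],E_+\oplus E_-)$. By Schaefer's theorem (Ref.~\cite{GT}, Theorem 11.3), a fixed point exists provided the solutions of $\delta=s\Gamma\delta$, $0\le s\le1$, form a bounded set.

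Let $\psi(y)=y(e^y-1)\ge0$. Separating the cases $|\zeta_i|\ge2|\gamma_i|$ and $|\zeta_i|<2|\gamma_i|$ gives
\[
\delta_i(e^{\zeta_i}-1)\ge\tfrac12\psi(\zeta_i)-C\gamma_i^2 .
\]
A solution of $\delta=s\Gamma\delta$ has $\delta'=sMf$, $\delta_-(0)=sb$ and $Q(\delta(T))\le0$. Integrating (\ref{eq:Q}) and using (\ref{eq:L2}), we find
\begin{equation}
|\delta(0)|^2+s\sum_i\int_0^T\psi(\zeta_i)\,\tilde u_i'\,d\tau\le C ,
\label{eq:apriori}
\end{equation}
with $C$ independent of $s$ and $T$. Since $|e^y-1|\le\psi(y)+2$, it follows that
\[
|\delta(\tau)|\le C+C\sum_i(\tilde u_i(\tau)-\tilde u_i(0))\qquad(0\le\tau\le T).
\]
So a fixed point exists for every $T$.

The last bound does not depend on $T$. As $T\to1$, a subsequence of the fixed points therefore converges locally uniformly to a solution on $[0,1)$. By (\ref{eq:apriori}) and Fatou's lemma, the set where $\zeta_i<-1$ has finite measure for $\tilde u_i'\,d\tau$. This measure has infinite total mass, so
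\[
\int_0^1e^{\ell_i}\,d\tau=\int_0^1e^{\zeta_i}\,\tilde u_i'\,d\tau=\infty\qquad(i\in V).
\]
The solution is thus a stationary state with projection $\theta$. This proves (c) and the sufficiency in (a).

Finally, given a ladder with exponents $a$, take $\theta$ to be the projection of $\ln a$ on $E$. By (\ref{eq:conserved}) and Lemma~\ref{lem:ladder}(ii), the resulting state has exponents $a$. This completes (b), and the proof of Theorem~\ref{thm:main}.

\section{Some simple markets}
\label{sec:examples}

All sellers have power law tails exactly when $Mc=\one_V$ has a positive solution. This holds for regular networks, but not only for them. On the complete bipartite graph $K_{2,3}$ the exponents are $2/5$ for the sellers of degree three and $1/5$ for the others.

On a star with $q\ge2$ leaves, $c^1$ is the indicator of the centre. The vector $c^2$ equals $1/(q-1)$ on the leaves and $-q/(q-1)$ at the centre. So the leaves have $F=(\ln\frac1x)^{-1/(q-1)+o(1)}$, in agreement with Ref.~\cite{DR}.

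Every depth occurs. Let $G_1$ be a single vertex, with $c^1=1$. Form $G_{m+1}$ from $G_m$ by adding a new leaf $l$, and a new hub $h$ joined to $l$ and to all of $G_m$. Suppose that $c^1,\dots,c^m$ is a ladder of $G_m$ in which $c^1$ is the indicator of a vertex adjacent to all the others. The equations at that vertex give $\sum_ic_i^k=0$ for $k\ge2$. It follows directly that
\[
\one_{\{h\}},\quad c^1+\one_{\{l\}}-2\,\one_{\{h\}},\quad c^2,\ \dots,\ c^m
\]
is a ladder of $G_{m+1}$ of the same kind. Hence $2m-1$ sellers suffice for $m$ levels. In $G_3$, two of the five sellers have $F=(\ln\ln\frac1x)^{-1+o(1)}$.

A row of $n$ shops shows that the sum rule is not sufficient. On the path $1,\dots,n$, with $c_0=c_{n+1}=0$, the equation $Mc=f$ implies $c_{i+2}-c_{i-1}=f_{i+1}-f_i$. The nonnegative solutions of the sum rule have the form $(\alpha,1-\alpha,0,\alpha,1-\alpha,0,\dots)$, and one exists for every $n$. There are three cases.
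\begin{itemize}
\item If $3$ divides $n$, then $\alpha=0$ and $M$ is invertible. The second equation gives $c^2_{3j}=j$ and, by reflection, $c^2_{n+1-3j}=j$. This is a ladder of depth two.
\item If $n\equiv1\pmod 3$ and $n\ge4$, then $\alpha=1$. The second equation forces $c_3^2=-1$ although $3\in Z_2$.
\item If $n\equiv2\pmod 3$ and $n\ge5$, then $\alpha$ is free and $Z_2$ consists of the multiples of three. The second equation forces $c^2=0$ on $Z_2$.
\end{itemize}
So a row of $n\ge2$ shops has a stationary state if and only if $n=2$ or $3$ divides $n$.

\section{Collapse of profits}
\label{sec:collapse}

We now consider the time dependent problem. Throughout this section the initial densities satisfy
\begin{equation}
1/B\le P_i(x,0)\le B
\label{eq:initial}
\end{equation}
for some constant $B$. The right side of (\ref{eq:model}) is locally Lipschitz in $L^\infty$. It preserves positivity and mass, and $P_i\le B+t$. So there is a unique global solution, and
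\begin{equation}
P_i(x,t)=P_i(x,s)\,e^{-\int_s^tH_i(x,\cdot)}+\int_s^t\lambda_i(r)\,e^{-\int_r^tH_i(x,\cdot)}\,dr .
\label{eq:duhamel}
\end{equation}
Taking $s=0$ shows that $P_i(\cdot,t)$ is within a factor $B$ of a nonincreasing function. Hence $F_i\ge x/B^2$ and $P_i\le B^2/x$. By Jensen's inequality, the mean bid $\bar x_i(t)$ of a seller of degree $d_i$ then satisfies
\begin{equation}
\bar x_i\le B^2\lambda_i^{1/d_i}.
\label{eq:mean}
\end{equation}
A seller who seldom loses must therefore ask for almost no profit.

We say that a solution \emph{condenses} if there are a seller $i$ and a number $\beta>0$ such that $\limsup_{t\to\infty}F_i(x,t)\ge\beta$ for every $x>0$. Such a solution cannot converge to a stationary state.

\begin{theorem}
\label{thm:leaf}
Let $G$ be connected and assume (\ref{eq:initial}).

(a) If $G$ has no ladder, every solution for which all the $F_i(x,t)$ converge pointwise as $t\to\infty$ condenses.

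(b) If $G$ has a leaf and $n\ge3$, every solution condenses.
\end{theorem}

\begin{proof}
(a) Suppose that a convergent solution does not condense. The limits $F_i$ are continuous at $0$. They are locally Lipschitz on $(0,1]$, because $P_i\le B^2/x$. So they have densities, and the convergence is uniform. Consequently $\partial_tF_i=x\lambda_i-\int_0^xH_i\,dF_i$ converges to the same expression formed from the limits. That expression must vanish, since $F_i$ is bounded. The limit is then a stationary state, contrary to Theorem~\ref{thm:main}.

(b) Let $l$ be a leaf and $b$ its neighbour. Write $H_b=F_lR$, where $R$ is the nonempty product over the other neighbours of $b$. Suppose that there is no condensation. Then $\bar x_b$ is eventually bounded below, and (\ref{eq:mean}) gives $\lambda_b\ge2c$ at late times, for some $c>0$. For some $x_0>0$ we also have $R\le c/24$ on $(0,x_0]$ at late times.

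Move the origin of time so that both bounds hold for $t\ge0$. Let $C_0$ bound $P_l(\cdot,0)$, and decrease $x_0$ until $C_0^2cx_0\le3$. On $(0,x_0]$,
\[
\partial_tP_b\ge2c-\tfrac{c}{24}P_bF_l,\qquad\partial_tP_l\le1-P_lF_b .
\]
With $s=cxt^2/3$, define the barriers
\[
p=ct\min(1,s^{-1/4}),\qquad q=(C_0+t)\min(1,s^{-3/4}),
\]
and let $\bar p,\bar q$ be their integrals over $(0,x)$. Then $\bar p\ge xp$ and $\bar q\le4xq$. Also
\[
xpq=3(1+C_0/t)\min(s,1)\le6 ,
\]
because $\min(s,1)/t\le\sqrt s/t\le1/C_0$. We have $\partial_tp\le c$. We have $\partial_tq=1$ for $s<1$, and $\partial_tq\ge-\frac32(1+C_0/t)$ for $s>1$. Hence
\[
\partial_tp\le2c-\tfrac{c}{24}p\bar q,\qquad\partial_tq\ge1-q\bar p .
\]
Subtracting the inequalities for $P_b$ and $P_l$ gives
\[
\partial_t(p-P_b)^+\le\tfrac c{24}\,p\,(F_l-\bar q)^+,\qquad\partial_t(P_l-q)^+\le q\,(\bar p-F_b)^+ .
\]
So $\Delta=\int_0^{x_0}[(p-P_b)^++(P_l-q)^+]\,dx$ satisfies $\Delta'\le C(1+t)\Delta$ and $\Delta(0)=0$. It therefore vanishes. But then $F_b(x_0,t)\ge x_0p(x_0,t)$, which grows like $\sqrt t$. This contradicts $F_b\le1$.
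\end{proof}

Part (b) covers every tree with at least three sellers. In particular, the stationary states of the star are never approached from (\ref{eq:initial}). Near a hub more is true: whole distributions move to zero, at a polynomial rate, whatever the rest of the network may be.

\begin{theorem}
\label{thm:hub}
Assume (\ref{eq:initial}). Suppose that a seller $b$ has $q$ neighbours of degree $d$, with $q>d$, and that no seller within distance two of $b$ has degree less than $d$. Let $W$ be the set of sellers adjacent to one of these $q$ neighbours. Then for $T\ge2$,
\[
\frac1T\int_0^T\min_{i\in W}\lambda_i(t)\,dt\le CT^{-\kappa}\ln T,\qquad\kappa=\frac1{d+1}\Big(\frac1d-\frac1q\Big),
\]
where $C$ depends only on $d$, $q$ and $B$. Consequently the time average of $\min_{i\in W}\bar x_i$ tends to zero, and the solution condenses.
\end{theorem}

\begin{proof}
We may take $T$ large, so that all $P_i\le2T$ on $[0,T]$. Let $J$ be the set of the $q$ neighbours. Put $\mu=\min_{i\in W}\lambda_i\le1$ and $\Lambda=T^{1-\kappa}$. Since $H_i$ is nondecreasing in $x$, Eq.~(\ref{eq:duhamel}) gives two facts.
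\begin{itemize}
\item[(A)] If $i\in W$, $H_i(x,\cdot)\le1/T$ on $[s,T]$ and $\int_s^{s'}\mu=\Lambda$, then $F_i(x,\cdot)\ge x\Lambda/3$ on $[s',T]$.
\item[(B)] If $H_j(x,\cdot)\ge h>0$ on $[s,T]$, then $P_j(y,t)\le2/h$ for $y\ge x$ and $s+h^{-1}\ln(2T)\le t\le T$.
\end{itemize}
We define times $s_0<s_0'<s_1<s_1'<\cdots$, stopping as soon as one of them fails to exist in $[0,T]$.

At $x_*=\frac12T^{-1-1/d}$, every $F_j$ is at most $T^{-1/d}$. So $H_i(x_*,\cdot)\le1/T$ for $i\in W$. Define $s_0$ by $\int_0^{s_0}\mu=\Lambda$. By (A), $F_i(x_*,\cdot)\ge x_*\Lambda/3$ on $[s_0,T]$ for all $i\in W$.

Next put
\[
x_k=2^{k-2}T^{-1-1/q}\ge x_*,\qquad h_k=\frac{x_k\Lambda}3\Big(\frac{x_*\Lambda}3\Big)^{d-1}=c_d\,2^kT^{-1+\kappa},
\]
where $c_d>0$ depends only on $d$. Let $K$ be the least integer with $x_K\Lambda>3$. Then $K=O(\ln T)$ and $x_K\le1$. The ratio $x_k/h_k$ does not depend on $k$ and is $O(T^{-1/q-\kappa})$. So for $k\le K$,
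\[
g_k:=\tfrac12T^{-1/q}+2kx_0/h_0\le T^{-1/q}.
\]

We claim that $F_j(x_k,\cdot)\le g_k$ on $[s_k,T]$ for all $j\in J$. For $k=0$ this follows from $P_j\le2T$. If it holds for $k$, then $H_b(x_k,\cdot)\le1/T$ on $[s_k,T]$. Define $s_k'$ by $\int_{s_k}^{s_k'}\mu=\Lambda$. By (A),
\begin{equation}
F_b(x_k,\cdot)\ge x_k\Lambda/3\quad\text{on }[s_k',T].
\label{eq:hubgrows}
\end{equation}
Hence $H_j(x_k,\cdot)\ge h_k$ on that interval, for $j\in J$. Put $s_{k+1}=s_k'+h_k^{-1}\ln(2T)$. By (B), from time $s_{k+1}$ onwards the mass of $P_j$ in $[x_k,x_{k+1}]$ is at most $2x_k/h_k$. This gives the claim for $k+1$.

Equation (\ref{eq:hubgrows}) is impossible for $k=K$, so the construction stops before $s_K'$ is defined. Therefore
\[
\int_0^T\mu\le(K+2)\Lambda+\ln(2T)\sum_{k\ge0}h_k^{-1}\le CT^{1-\kappa}\ln T .
\]
The assertions about mean bids and condensation follow from (\ref{eq:mean}) and Jensen's inequality.
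\end{proof}

For $d=1$ the set $W$ is just $\{b\}$. So in any network, a seller with at least two leaves wins a fraction of the rounds tending to one, while his time averaged mean bid tends to zero. This proves the conjecture of Ref.~\cite{DR} for such sellers, and shows that their success brings them no lasting profit.

The proof of Theorem~\ref{thm:hub} does not use connectedness, and the theorem applies widely in random networks. Draw a graph uniformly with prescribed degrees in a fixed range $[d,d_{\max}]$, where $d\ge1$. Suppose that the degree distribution converges, as $n\to\infty$, to a law giving positive weight to $d$ and to some $q>d$. Such graphs converge locally in probability to a branching process \cite{vdH}. So, with probability tending to one, a positive fraction of the sellers have degree $q$ and only neighbours of degree $d$.

Since the degrees are bounded, we can select $\beta n$ of these sellers at mutual distance at least five, for some fixed $\beta>0$. Their sets $W$ are disjoint. For every $\varepsilon>0$, the time averaged number of sellers with mean bid below $\varepsilon$ then has lower limit at least $\beta n$. By contrast, identical sellers on a regular network converge to the power law of Ref.~\cite{DR}.

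\section{Conclusions}
\label{sec:conclusions}

The stationary problem for the D'Hulst--Rodgers equations on a finite connected network reduces to linear algebra. A ladder decides whether stationary bid densities exist and gives their leading behaviour near zero profit. The adjacency spectrum counts them. The power laws of regular markets and the logarithm of the star are the first two cases of a hierarchy of unbounded depth.

The positive profits found in symmetric markets are fragile. For initial densities bounded above and below, a single leaf forces condensation in any connected market of three or more sellers. In the random networks just described, any fixed amount of variation in the degrees removes the profits of a positive fraction of the sellers, in time average.

Two dynamical questions remain open. On a general network without a ladder, we have proved condensation only for solutions that converge, and we have not excluded persistent oscillations without condensation. On a network with a ladder, outside the cases of Theorems~\ref{thm:leaf} and \ref{thm:hub}, we have not determined which stationary state, if any, is reached.

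\end{document}
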